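\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\tO}{\tilde O}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE \bf A fully decentralized interior point method with\\ superlinear convergence per communication round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The control of networked non-linear systems calls for optimization methods that handle non-convex constraints with little communication.
Existing superlinear guarantees for such problems, however, rely on network-wide scalars or refer to outer iterations of unbounded length.
We present a primal-dual interior point method in which neighbors exchange one complex number per shared constraint and round, and nothing else.
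For $n_c$ pairwise coupling constraints, it converges locally quadratically with at most $2n_c+1$ rounds per iteration, and hence superlinearly in the number of rounds.
It needs neither a positive definite Hessian nor strict complementarity, and a stabilized variant needs second-order sufficiency only.
A matching lower bound shows that the total number of rounds is worst-case optimal up to an absolute constant, even among deterministic methods with messages of unlimited length.
\end{abstract}

\section{Introduction}

Controllers for networks of non-linear systems must solve optimization problems with non-convex constraints, and the time this takes is often governed by the number of communication rounds.\footnote{In one synchronous \emph{round}, every subsystem may send one message to each neighbor. We call an algorithm \emph{fully decentralized} if a message holds a fixed number of scalars per constraint shared by sender and receiver, and no network-wide sum, maximum or termination flag is formed. Algorithms that need such global scalars, but no coordinator, are called \emph{essentially decentralized} in \cite{ESF}.}
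Recent decomposition methods for non-convex problems, such as sensitivity-based programming \cite{SBDP}, overlapping graph decomposition \cite{Ni} and decentralized consensus ALADIN \cite{Du}, come with linear local rates.

Newton-type schemes such as bi-level ALADIN \cite{BiALADIN} aim at faster rates.
Engelmann, Stomberg and Faulwasser prove local superlinear convergence of an essentially decentralized interior point method (d-IP) \cite[Thm.~2]{ESF}.
They assume the linear independence constraint qualification (LICQ), strict complementarity and a positive definite Hessian of the Lagrangian, and they leave standard second-order conditions to future work.
Their method uses global scalars for the barrier parameter, for the stepsizes and in every inner conjugate gradient iteration.
The later d-SQP method \cite{dSQP} converges quadratically in the outer iterations under a somewhat weaker Hessian condition.
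Its inner ADMM loop is stopped by convergence flags, and the theorem does not bound the length of this loop.
For convex problems, exact Newton steps have been computed by passing matrices along a tree \cite{Pakazad} or by flooding Hessians through the network \cite{Zhang}.

Two questions thus appear to be open.
Can a fully decentralized method converge superlinearly under non-convex constraints when \emph{every round} is counted?
And how many rounds are necessary?

We answer both by modifying d-IP.
The new method is fully decentralized, factorizes one matrix per subsystem and iteration, and converges Q-quadratically under LICQ and the strong second-order condition.
Let there be at most $n$ coupling constraints, let $\kappa$ bound the inverse KKT matrix, and let $r$ bound the initial error.
Then accuracy $\varepsilon$ is reached within a constant multiple of
\begin{equation}\label{eq:R}
\mathcal R(n)\doteq n\ln\left(1+\frac{\ln(1/\varepsilon)}{n/\kappa+\ln(1/r)}\right)
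\end{equation}
rounds, without knowledge of $\kappa$ or $r$.
This number never exceeds $\kappa\ln(1/\varepsilon)$, and it grows like $n\ln\ln(1/\varepsilon)$ as $\varepsilon\to0$.
We prove that \eqref{eq:R} is worst-case optimal in both regimes and in the transition between them.
A stabilized variant keeps the bound $O(n\ln\ln(1/\varepsilon))$ under second-order sufficiency alone.

Several of our tools are borrowed.
The inner iteration is an algebraic version of Despr\'es' domain decomposition for the Helmholtz equation \cite{Despres,Collino}.
Recovering the fixed point of a linear recursion from one scalar history is the idea of the Shanks transformation \cite{Shanks}, and it has been used for consensus and for linear equations on networks \cite{Sundaram,Yang}.
Limiting the extrapolation weights is familiar from regularized nonlinear acceleration \cite{Scieur}, which uses global inner products.
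Our comparison of a fitted filter with an unknown good one follows an idea from adaptive signal recovery \cite{Harchaoui}.
The outer analysis adapts arguments for semismooth Newton methods \cite{QiSun} and stabilized SQP \cite{Wright,Fernandez}.
Lower bounds of order $\ln(1/\varepsilon)$ for communication \cite{AS} and of order $\ln\ln(1/\varepsilon)$ for centralized second-order methods \cite{ASS} are known separately.
To our knowledge, Theorems~\ref{thm:main}--\ref{thm:lower} below are new.

Section~\ref{sec:prob} fixes the setting, and Section~\ref{sec:dec} derives the method.
Section~\ref{sec:conv} contains the convergence theorems and Section~\ref{sec:comm} the lower bound.

\section{Preliminaries and problem statement}\label{sec:prob}

As in \cite{ESF}, a finite set $\mathcal S$ of subsystems has to solve
\begin{subequations}\label{eq:prob}
\begin{align}
\min_{x}\;\;&\textstyle\sum_{i\in\mathcal S}f_i(x_i)\\
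\text{subject to}\;\;&g_i(x_i)=0,\quad h_i(x_i)\le0,\quad i\in\mathcal S,\\
&\textstyle Ax\doteq\sum_{i\in\mathcal S}A_ix_i=b\in\mathbb R^{n_c}.\label{eq:coup}
\end{align}
\end{subequations}
The \emph{network} is a graph on $\mathcal S$ in which subsystems that share a row of \eqref{eq:coup} are neighbors.
We let every row involve exactly two subsystems.\footnote{A row with one subsystem is a local constraint. If a row involves $l>2$ subsystems, one of them stores copies of the other contributions. The row then becomes a local equality plus $l-1$ pairwise rows. This preserves LICQ and the second-order conditions used below, and $n_c$ counts the rows after this step.}
We scale the rows such that $\|A_i\|\le1$, where $\|\cdot\|$ is the Euclidean or spectral norm.

Stack the constraints as $G(x)\doteq(g(x),h(x),Ax-b)$, with multipliers $y=(\gamma,\mu,\lambda)$.
The Lagrangian is $L\doteq\sum_if_i+y^\top G$.
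We write $H\doteq\nabla_{xx}L=\diag(H_i)$, and $J\doteq\nabla G$ is the Jacobian with rows $J_j$.

\subsection{Primal-dual interior point methods}

These methods iterate on $p=(x,v,y)$ with slacks $v>0$ and multipliers $\mu>0$.
They apply Newton's method to
\begin{equation}\label{eq:kkt}
\nabla_xL=0,\quad g=0,\quad h+v=0,\quad Ax=b
\end{equation}
together with $v_j\mu_j=\delta$, while the barrier parameter $\delta$ is driven to zero.
A KKT point $p^\star$ solves these equations for $\delta=0$ and has $v^\star,\mu^\star\ge0$.
In d-IP, $\delta$ is a maximum over all subsystems, the stepsizes are minima over all subsystems, and the Newton system is solved with global inner products.
We have to remove all three.

\section{Decomposition without global communication}\label{sec:dec}

\subsection{A Newton step with local barrier parameters}

Each inequality $j$ receives its own parameter $\delta_j\doteq\min(v_j,\mu_j)^2$, which is held fixed during the step.
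We replace $v_j\mu_j=\delta$ by
\begin{equation}\label{eq:harm}
v_j\mu_j/(v_j+\mu_j)=\delta_j .
\end{equation}
This is the optimality condition for the shifted barrier term $-\delta_j^2\ln(v_j-\delta_j)-\delta_jv_j$.
The left side of \eqref{eq:harm} is homogeneous of degree one, which will make strict complementarity unnecessary.
The linearization of \eqref{eq:harm} is $\mu_j^2v_j^++v_j^2\mu_j^+=\delta_j(v_j+\mu_j)^2$.
Inserting $v^+=-h-\nabla h\,\Delta x$ and $\mu^+=\mu+\Delta\mu$ gives the Newton system
\begin{equation}\label{eq:newton}
\underbrace{\begin{pmatrix}H&J^\top\\J&-W\end{pmatrix}}_{\doteq K}
\begin{pmatrix}\Delta x\\ \Delta y\end{pmatrix}
=-\begin{pmatrix}\nabla_xL\\ G-Wy+\tilde\delta\end{pmatrix}.
\end{equation}
Here $W$ is diagonal.
On inequality rows, $W_{jj}=(v_j/\mu_j)^2$ and $\tilde\delta_j=\delta_j(1+v_j/\mu_j)^2$, and both vanish on equality rows.
We take full steps in $x$, $\gamma$ and $\lambda$, and we keep the iterates interior by the componentwise rule
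\begin{equation}\label{eq:update}
\begin{aligned}
v&\leftarrow\max(-h-\nabla h\,\Delta x,\;\delta),\\
\mu&\leftarrow\max(\mu+\Delta\mu,\;\delta).
\end{aligned}
\end{equation}

\subsection{Solving \eqref{eq:newton} by exchange and local filtering}

Let $d_i\doteq(\Delta x_i,\Delta\gamma_i,\Delta\mu_i)$.
Let $K_i$ be the corresponding diagonal block of $K$, and let $-F_i$ be the corresponding part of the right side.
The matrix $B_i$ consists of the nonzero rows of $(A_i\;0\;0)$.
Put $\hat K\doteq\diag(K_i)$ and $B\doteq\diag(B_i)$.
The vector $Bd$ has $2n_c$ entries, namely one for each of the two subsystems of each coupling row.
Let $P$ swap the two entries of every row, and let $E\in\mathbb R^{2n_c\times n_c}$ copy one value per row to both entries.
Then $EE^\top=I+P$ and $E^\top E=2I$.
With $u\doteq E(Ax-b)/2$, system \eqref{eq:newton} reads
\begin{equation}\label{eq:block}
\hat Kd+B^\top E\Delta\lambda=-F,\qquad E^\top(Bd+u)=0 .
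\end{equation}

Under standard second-order conditions, $K_i$ can be singular, so the Schur complement of \cite{ESF} need not exist.
We therefore add an \emph{imaginary} penalty.
Let $\imath^2=-1$.
For $a\in\mathbb C^{2n_c}$, define $d(a)$ through the local systems
\begin{equation}\label{eq:local}
(K_i+\imath B_i^\top B_i)\,d_i(a)=-F_i-B_i^\top(a_i+\imath u_i),
\end{equation}
and perform $m$ steps of
\begin{equation}\label{eq:wave}
a^{t+1}=P\big(a^t+2\imath(Bd(a^t)+u)\big),\qquad a^0=0 .
\end{equation}
Each step takes one round, since $P$ only passes each entry to the other subsystem of its row.
We will see that \eqref{eq:wave} keeps a constant distance from a point which encodes the Newton step.
We will also see that
\begin{equation}\label{eq:back}
a^{-t}\doteq P\,\overline{a^t},\qquad t=1,\dots,m,
\end{equation}
continues the orbit backwards at no cost, where the bar denotes complex conjugation.

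The center of the orbit is estimated separately for each row.
Designate one of the two entries of row $j$, and let $\alpha_t$ be this entry of $a^t$.
Both subsystems of the row know $\alpha_{-m},\dots,\alpha_m$, because up to conjugation these are the numbers they sent and received.
They form the Hankel matrix $Z_j\doteq(\alpha_{t+l-m})_{t,l=0}^m$ and solve
\begin{equation}\label{eq:filter}
\begin{aligned}
\min_{z_j\in\mathbb C,\;q\in\mathbb C^{m+1}}\;&\|Z_jq-z_j\mathbf 1\|\\
\text{subject to}\quad&\mathbf 1^\top q=1,\quad\|q\|\le M ,
\end{aligned}
\end{equation}
where $\mathbf 1=(1,\dots,1)^\top$ and $M\in[1,\infty]$.
Both break ties by the same rule.
Let $\hat a$ have the value $z_j$ in the designated entry of row $j$ and $\overline{z_j}$ in the other one.
The computed step is
\begin{equation}\label{eq:step}
\Delta\lambda_j=\re z_j,\qquad d_i=\re d_i(\hat a).
\end{equation}

\begin{rem}[A small example]
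Minimize $-x_1+x_2^2/2$ subject to $x_1-x_2=0$, starting from zero.
Here $K_1=0$, so d-IP is not applicable.
Iteration \eqref{eq:wave} is $a\mapsto(-\imath a_2,\,2-a_1)$, and two rounds give $(\alpha_{-2},\dots,\alpha_2)=(2,2,0,0,-2\imath)$.
Problem \eqref{eq:filter} yields $z_1=1-\imath$, and \eqref{eq:step} returns the solution $x_1=x_2=\lambda=1$. \hfill$\square$
\end{rem}

\subsection{The fully decentralized interior point method}

Algorithm~\ref{alg} collects these steps.
Iteration $k$ takes $m_k+1$ rounds, and the two copies of each $\lambda_j$ remain equal.
Given an integer $n\ge\max(n_c,1)$, our default parameters are
\begin{equation}\label{eq:sched}
(m_k,M_k)=\begin{cases}(2^k,\,1)&\text{if }2^k<2n,\\(2n,\,\infty)&\text{otherwise.}\end{cases}
\end{equation}

\begin{algorithm}[t]
\caption{Fully decentralized interior point method}\label{alg}
\begin{algorithmic}[1]
\State Initialization: $p^0$ with $v^0,\mu^0>0$
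\For{$k=0,1,\dots$}
\State form $K_i$, $F_i$ and factorize the matrix in \eqref{eq:local} locally
\State exchange the entries of $A_ix_i^k$ to obtain $u_i$
\State perform $m_k$ steps of \eqref{eq:wave}
\State solve \eqref{eq:filter} with $M=M_k$ locally for each row
\State compute \eqref{eq:step} and update $v,\mu$ by \eqref{eq:update} locally
\State add $(\Delta x,\Delta\gamma,\Delta\lambda)$ to $(x,\gamma,\lambda)$ locally
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Local convergence}\label{sec:conv}

A star marks evaluation at $p^\star$.
The set $\mathcal A_+$ contains all equality rows of $G$ and all inequality rows with $\mu_j^\star>0$.

\begin{ass}[Regularity]\label{ass}\hfill
\begin{itemize}
\item[(i)] $p^\star$ is a KKT point of \eqref{eq:prob}, and all $f_i,g_i,h_i$ have Lipschitz second derivatives near $x_i^\star$;
\item[(ii)] LICQ holds at $x^\star$;
\item[(iii)] $\xi^\top H^\star\xi>0$ for all $\xi\ne0$ with $J_j^\star\xi=0$, $j\in\mathcal A_+$.
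\end{itemize}
\end{ass}

Item (iii) is the strong second-order sufficient condition.
Under strict complementarity it coincides with the standard second-order sufficient condition (SOSC).

Two constants quantify Assumption~\ref{ass}.
Call $\Theta=\diag(\theta_j)$ \emph{admissible} if $\theta_j=1$ on $\mathcal A_+$, $\theta_j=0$ on inactive rows, and $\theta_j\in[0,1]$ otherwise.
For admissible $\Theta$, the matrix
\[
N(p,\Theta)\doteq\begin{pmatrix}H&J^\top\\ \Theta J&\Theta-I\end{pmatrix}
\]
is invertible at $p^\star$.
Indeed, a kernel vector $(\xi,\zeta)$ has $J_j^\star\xi=0$ on $\mathcal A_+$, $\zeta_j=0$ on inactive rows, and $\zeta_jJ_j^\star\xi\ge0$ on all rows.
Hence $\xi^\top H^\star\xi=-\zeta^\top J^\star\xi\le0$, so $\xi=0$ by (iii) and $\zeta=0$ by (ii).
By compactness, there is $\kappa\ge1$ with
\[
\|N(p^\star,\Theta)^{-1}\|\le\kappa\quad\text{for all admissible }\Theta .
\]
We also fix $\beta\ge1$ such that $\|J^\star\|\le\beta$, the maps $H$ and $J$ are $\beta$-Lipschitz within distance $1/\beta$ of $p^\star$, and all nonzero entries of $v^\star$ and $\mu^\star$ are at least $1/\beta$.
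The letter $C$ denotes constants $\ge1$ that depend on $\kappa$ and $\beta$ only.

We first study the exchange and the filter, then the exact Newton step, and finally combine the estimates.
For invertible $K$, let $(d^\circ,\Delta\lambda^\circ)$ be the exact solution of \eqref{eq:block}, and set
\[
a^\circ\doteq E\Delta\lambda^\circ-\imath(Bd^\circ+u).
\]

\begin{lem}[The exchange is lossless]\label{lem:wave}
Let $K$ be invertible.
Then \eqref{eq:local} is uniquely solvable, $d(a^\circ)=d^\circ$, and $a^\circ=P\overline{a^\circ}$.
There is a unitary matrix $U$ with $I-U$ invertible such that
\begin{equation}\label{eq:orbit}
a^t-a^\circ=-U^ta^\circ,\qquad -m\le t\le m .
\end{equation}
If in addition $\|K^{-1}\|\le2\kappa$ and $\|B\|\le1$, then $\|(I-U)^{-1}\|\le3\kappa$ and $\|d(a)-d^\circ\|\le3\kappa\|a-a^\circ\|$ for all $a$. \hfill$\square$
\end{lem}

The proof is in Appendix~\ref{app:wave}.
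A Krylov method would now use global inner products to select one polynomial in $U$.
In \eqref{eq:filter}, every row selects its own polynomial, and these choices need not agree.
The next lemma shows that they nevertheless compete with the best common choice.
We identify a polynomial $\pi$ with its coefficient vector.

\begin{lem}[Local filters replace inner products]\label{lem:filter}
Let $K$ be invertible.
Let $\pi$ have degree at most $m$, with $\pi(1)=1$ and $\|\pi\|\le M$.
If $M<\infty$, then
\begin{equation}\label{eq:oracle}
\|\hat a-a^\circ\|\le M\sqrt{8(m+1)}\;\|\pi(U)a^\circ\| .
\end{equation}
If $M=\infty$ and $m\ge2n_c$, then $\hat a=a^\circ$. \hfill$\square$
\end{lem}
\begin{proof}
Let $(z_j,q)$ solve \eqref{eq:filter}, and let $z_j^\circ$ be the designated entry of $a^\circ$.
Since $Z_j=Z_j^\top$ and $\mathbf 1^\top q=\mathbf 1^\top\pi=1$,
\[
z_j-z_j^\circ=q^\top(Z_j\pi-z_j^\circ\mathbf 1)-\pi^\top(Z_jq-z_j\mathbf 1).
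\]
The pair $(z_j^\circ,\pi)$ is feasible in \eqref{eq:filter}, so the second residual is no larger than the first.
Therefore
\begin{equation}\label{eq:row}
|z_j-z_j^\circ|\le(\|q\|+\|\pi\|)\,\|Z_j\pi-z_j^\circ\mathbf 1\| .
\end{equation}
By \eqref{eq:orbit}, component $t$ of $Z_j\pi-z_j^\circ\mathbf 1$ is the designated entry of $-U^{t-m}\pi(U)a^\circ$.
As $U$ is unitary,
\[
\textstyle\sum_j\|Z_j\pi-z_j^\circ\mathbf 1\|^2\le(m+1)\|\pi(U)a^\circ\|^2 .
\]
Moreover, $a^\circ=P\overline{a^\circ}$ gives $\|\hat a-a^\circ\|^2=2\sum_j|z_j-z_j^\circ|^2$.
This proves \eqref{eq:oracle}.
For the last claim, use
\begin{equation}\label{eq:char}
\pi(z)=\det(zI-U)/\det(I-U).
\end{equation}
It has degree $2n_c$ and satisfies $\pi(U)=0$, so the right side of \eqref{eq:row} vanishes.
\end{proof}

\begin{lem}[The exact step]\label{lem:newton}
Let Assumption~\ref{ass} hold, let $v,\mu>0$, and let $e\doteq\|p-p^\star\|\le1/C$ with $C$ large enough.
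Then $\|K^{-1}\|\le2\kappa$, and the solution of \eqref{eq:newton} satisfies $\|(x+\Delta x,\,y+\Delta y)-(x^\star,y^\star)\|\le Ce^2$. \hfill$\square$
\end{lem}
\begin{proof}
Put $\Theta\doteq(I+W)^{-1}$, so that $N(p,\Theta)=\diag(I,\Theta)K$.
On inequality rows, $\theta_j=\mu_j^2/(v_j^2+\mu_j^2)$.
If $\mu_j^\star>0$, then $v_j^\star=0$ and $\mu_j\ge\mu_j^\star/2$, and thus
\begin{equation}\label{eq:act}
1-\theta_j\le4\beta^2v_j^2,\qquad(1-\theta_j)\mu_j^\star\le4\beta v_j^2 .
\end{equation}
In the same way, $v_j^\star>0$ implies $\mu_j^\star=0$ and
\begin{equation}\label{eq:inact}
\theta_j\le4\beta^2\mu_j^2,\qquad\theta_jv_j^\star\le4\beta\mu_j^2 .
\end{equation}
Hence $\|N(p,\Theta)-N(p^\star,\Theta')\|\le Ce$ for an admissible $\Theta'$.
For small $e$, this gives $\|K^{-1}\|\le\|N(p,\Theta)^{-1}\|\le2\kappa$.

Let $\xi\doteq x+\Delta x-x^\star$ and $\zeta\doteq y+\Delta y-y^\star$.
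Taylor expansion of $\nabla_xL$ and $G$ in \eqref{eq:newton} shows that, up to a remainder of norm $Ce^2$,
\[
N(p,\Theta)\begin{pmatrix}\xi\\ \zeta\end{pmatrix}
=\begin{pmatrix}0\\(I-\Theta)y^\star-\Theta G^\star-\Theta\tilde\delta\end{pmatrix}.
\]
By \eqref{eq:act} and \eqref{eq:inact}, the first two terms in the lower block have norm at most $4\beta e^2$.
Furthermore, $\theta_j\tilde\delta_j\le2\delta_j$.
Since $v_j^\star\mu_j^\star=0$, we have $\|\delta\|\le\sum_j\min(v_j,\mu_j)^2\le e^2$.
The claim follows.
\end{proof}

\begin{thm}[Superlinear convergence per round]\label{thm:main}
Let Assumption~\ref{ass} hold.
There is $\bar r\in(0,1/3)$, depending on $\kappa$ and $\beta$ only, such that the following holds for Algorithm~\ref{alg} with \eqref{eq:sched} whenever $\|p^0-p^\star\|\le r\le\bar r$.
\begin{itemize}
\item[(a)] The iterates are well defined, satisfy $v^k,\mu^k>0$, and converge to $p^\star$. Each iteration takes at most $2n+1$ rounds, and
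\[
\|p^{k+1}-p^\star\|\le C\|p^k-p^\star\|^2\quad\text{if }2^k\ge2n .
\]
\item[(b)] For $0<\varepsilon\le r$, the error is at most $\varepsilon$ after $c\,\mathcal R(n)$ rounds, with $\mathcal R$ from \eqref{eq:R} and an absolute constant $c$. \hfill$\square$
\end{itemize}
\end{thm}
\begin{proof}
\emph{One iteration.}
Let $e_k\doteq\|p^k-p^\star\|\le1/C$.
By Lemma~\ref{lem:newton}, all parts of Lemma~\ref{lem:wave} apply and $\|a^\circ\|\le Ce_k$.
The step \eqref{eq:step} differs from the exact one by at most $4\kappa\|\hat a-a^\circ\|$.
Taylor expansion gives
\[
\|-h-\nabla h\,\Delta x-v^\star\|\le C(e_k^2+\|x^{k+1}-x^\star\|).
\]
Since $v^\star,\mu^\star\ge0$, each maximum in \eqref{eq:update} adds at most $\|\delta\|\le e_k^2$ to the error, and $\delta>0$ preserves positivity.
Thus
\begin{equation}\label{eq:pre}
e_{k+1}\le C\big(e_k^2+\|\hat a-a^\circ\|\big).
\end{equation}

To bound the last term, we insert Dolph's polynomial \cite{Dolph} into \eqref{eq:oracle}.
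With the Chebyshev polynomial $\mathsf T_m$ and $\varpi\doteq(1-(6\kappa)^{-2})^{1/2}$, it is defined by
\[
\pi(\mathrm e^{\imath\phi})=\mathrm e^{\imath m\phi/2}\,
\frac{\mathsf T_m(\cos(\phi/2)/\varpi)}{\mathsf T_m(1/\varpi)} .
\]
This is a polynomial of degree $m$, because $\mathsf T_m$ has the parity of $m$.
We have $\pi(1)=1$ and $|\pi|\le1$ on the unit circle, so $\|\pi\|\le1$ by Parseval's identity.
An eigenvalue $\mathrm e^{\imath\phi}$ of $U$ satisfies $2|\sin(\phi/2)|\ge1/(3\kappa)$, that is, $|\cos(\phi/2)|\le\varpi$.
Hence
\[
\|\pi(U)\|\le\frac1{\cosh\big(m\operatorname{artanh}\frac1{6\kappa}\big)}\le2\exp\Big(-\frac m{6\kappa}\Big).
\]
Half of the exponent absorbs the factor $\sqrt{m+1}$ in \eqref{eq:oracle}.
On the other hand, the polynomial \eqref{eq:char} has modulus at most $(6\kappa)^{2n_c}$ on the unit circle, which also bounds its norm.
Lemma~\ref{lem:filter} and \eqref{eq:pre} now yield
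\begin{equation}\label{eq:rec}
e_{k+1}\le C(e_k+\eta_k)\,e_k ,
\end{equation}
where $\eta_k=0$ if $m_k\ge2n_c$ and $M_k\ge(6\kappa)^{2n_c}$, and $\eta_k=M_k\exp(-m_k/(12\kappa))$ otherwise.
From here on, $C$ is fixed such that \eqref{eq:rec} holds for $e_k\le1/C$.

\emph{Convergence.}
Let $k_0$ be the first index with
\[
2^{k_0}\ge X\doteq\min\big(12\kappa\ln(1/r),\,2n\big).
\]
Then $(2C)^{k_0+1}\le(48\kappa\ln(1/r))^{\log_2(2C)}$.
Choose $\bar r$ such that this is at most $r^{-1/2}$ for all $r\le\bar r$.
Under \eqref{eq:sched} we have $\eta_k\le1$, so one iteration increases the error by at most the factor $2C$.
It follows that $2Ce_k\le r^{1/2}$ for $k\le k_0$.

For $k=k_0+l$ with $l\ge0$, either $\eta_k=0$ or $m_k\ge2^l\cdot12\kappa\ln(1/r)$.
In both cases $2C\eta_k\le r^{2^l-1/2}\le r^{2^{l-1}}$.
Induction with \eqref{eq:rec} gives
\[
2Ce_{k_0+l}\le r^{2^{l-1}},\qquad l\ge0 .
\]
Together with \eqref{eq:rec}, this proves (a).

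\emph{Rounds.}
By the last display, $e_k\le\varepsilon$ for all $k\ge k_1$, with an index $k_1$ satisfying $2^{k_1}\le8X\ln(1/\varepsilon)/\ln(1/r)$.
Put $\Lambda\doteq\ln(1/\varepsilon)/(n/\kappa+\ln(1/r))$.
Then $2^{k_1}/(2n)\le96\Lambda$.
For $t\ge0$ we have $\min(t,1)\le3\ln\frac{1+2t}{1+t}$.
Taking $t=2^k/(2n)$ and telescoping gives
\[
\sum_{k<k_1}(m_k+1)\le12n\ln(1+96\Lambda)\le1152\,\mathcal R(n),
\]
which is (b).
\end{proof}

\begin{rem}[Unknown network size]
The bound $n$ is not needed for quadratic convergence.
Let $m_k,M_k\ge1$ be finite and tend to infinity, however slowly.
Then $\eta_k=0$ in \eqref{eq:rec} from some index on, and the earlier iterations increase the error by a bounded factor.
Hence Algorithm~\ref{alg} converges Q-quadratically from all sufficiently good initial points. \hfill$\square$
\end{rem}

\begin{rem}[Rounded messages]\label{rem:round}
Suppose the senders round the message vector of each step \eqref{eq:wave} with an error of norm at most $\epsilon_0$, and \eqref{eq:filter} uses the values actually sent.
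Since $U$ is unitary, each $a^t$ changes by at most $m\epsilon_0$.
Inequality \eqref{eq:row} holds for arbitrary Hankel data.
Thus \eqref{eq:oracle} remains true after adding $Mm\sqrt{m+1}\,\epsilon_0$ to $\|\pi(U)a^\circ\|$.
For $M=1$ the amplification is polynomial in $m$.
For $M=(6\kappa)^{2n}$ and $m=2n$ it costs $O(n\ln(6\kappa))$ extra digits. \hfill$\square$
\end{rem}

\subsection{Second-order sufficiency alone}

Without LICQ, the multipliers need not be unique and $K$ may be singular.
Fix $\nu\in(1,2)$ and a sequence $\sigma_k\doteq\sigma_0^{\nu^k}$ in advance.
The \emph{stabilized variant} of Algorithm~\ref{alg} uses $(m_k,M_k)=(2n,\infty)$ and makes two changes in iteration $k$:
\begin{itemize}
\item it begins by setting $v_j\leftarrow\max(v_j,\sigma_k)$ and $\mu_j\leftarrow\max(\mu_j,\sigma_k\ln(1/\sigma_k))$ for all inequalities $j$;
\item it replaces $W$ by $W+\sigma_kI$ on the left side of \eqref{eq:newton}.
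\end{itemize}
To retain the form \eqref{eq:block}, one subsystem of each coupling row $j$ receives an extra unknown.
This unknown has diagonal entry $1/\sigma_k$ in $K_i$, right side zero, and coefficient one in row $j$.
It therefore equals $-\sigma_k\Delta\lambda_j$, and eliminating it gives the modified system.
Communication is unchanged.

\begin{thm}[Degenerate problems]\label{thm:degen}
Let Assumption~\ref{ass}(i) and SOSC hold at $p^\star$.
There is $\bar\sigma\in(0,1/3)$ such that, for $\|p^0-p^\star\|\le\sigma_0\le\bar\sigma$, the stabilized variant converges to a KKT point with primal part $x^\star$.
The distance of $p^k$ to the set of such KKT points is at most $\sigma_k$.
In particular, it is at most $\varepsilon\le\sigma_0$ after $(2n+1)\lceil\log_\nu\ln(1/\varepsilon)\rceil$ rounds. \hfill$\square$
\end{thm}

The proof is in Appendix~\ref{app:degen}.

\section{Communication analysis}\label{sec:comm}

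\subsection{A matching lower bound}

We compare Algorithm~\ref{alg} with all deterministic methods of the following kind.
Every subsystem knows the network, the constraints and all constants.
In each round, subsystem $i$ evaluates $f_i$ and all its derivatives at up to $1/r$ points of its choice, and then sends messages of arbitrary length to its neighbors.
After $T$ rounds it returns an estimate of $x_i^\star$.
Some limit on evaluations is needed, since otherwise the entire function $f_i$ could be transmitted.

\begin{thm}[Lower bound]\label{thm:lower}
There is an absolute constant $c_1$ with the following property.
Let the network be connected with diameter $D\ge1$, and let $\kappa\ge12$, $r\le1/\kappa$ and $\varepsilon\le r^{c_1}$.
Consider the problems \eqref{eq:prob} on this network with $n_c\le D$ that satisfy Assumption~\ref{ass} with constants $\kappa$ and $\beta=1$, and whose KKT point is unique and within distance $r$ of $p^0=0$.
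If a method returns $x$ with $\|x-x^\star\|\le\varepsilon$ on all of them, then
\[
T\ge\mathcal R(D)/c_1 .
\]
For fixed $D,\kappa,r$, we also have $T\ge D\log_2\ln(1/\varepsilon)-O(1)$ as $\varepsilon\to0$. \hfill$\square$
\end{thm}
\begin{proof}
\emph{The problems.}
Fix $n\in\{1,\dots,D\}$ and a shortest path with subsystems $0,\dots,n$.
All $x_i$ are scalar, and the only constraints are
\[
(x_i-\vartheta x_{i-1})/2=0,\quad i=1,\dots,n,\qquad\vartheta\doteq1-6/\kappa .
\]
Put $\chi\doteq\vartheta^n\ge\exp(-12n/\kappa)$.
Let $f_0=x_0^2/2+\varphi_0(x_0)$ and $f_n=\varphi_n(x_n)$.
Let $f_i=0$ on the rest of the path and $f_i=x_i^2/2$ off the path.
The smooth functions $\varphi_0,\varphi_n$ will satisfy
\begin{equation}\label{eq:small}
\|\varphi_0^{(l)}\|_\infty+\|\varphi_n^{(l)}\|_\infty\le r^{3-l},\qquad l=1,2,3 .
\end{equation}
LICQ holds, and the KKT conditions reduce to
\[
\psi(x_0)\doteq x_0+\varphi_0'(x_0)+\chi\varphi_n'(\chi x_0)=0 .
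\]
Since $\frac12\le\psi'\le\frac32$, there is exactly one KKT point, and it satisfies Assumption~\ref{ass} with $\beta=1$.

For $\varphi_0=\varphi_n=0$, the KKT system of the path with right side $(\varrho,\varrho')$ has the solution
\begin{align*}
\lambda_i&=\textstyle2\sum_{l\ge i}\vartheta^{l-i}\varrho_l,\\
x_i&=\textstyle\vartheta^i\sum_{l\ge0}\vartheta^l\varrho_l+2\sum_{l=1}^i\vartheta^{i-l}\varrho_l' .
\end{align*}
Thus $\|\lambda\|\le\frac\kappa3\|\varrho\|$ and $\|x\|\le\frac\kappa6\|\varrho\|+\frac\kappa3\|\varrho'\|$, so the inverse KKT matrix has norm at most $\kappa/2$.
Under \eqref{eq:small} the KKT matrix changes by at most $r\le1/\kappa$, and its inverse has norm at most $\kappa$.
Treating $\varphi_0'$ and $\varphi_n'$ as a right side gives $\|p^\star\|\le\kappa r^2/2\le r$.
Hence all these problems belong to the class.

\emph{Hiding the solution.}
Fix a smooth function $\Gamma$ supported in $[-1,1]$ whose first three derivatives are bounded by $\frac12$ and which has $c_0\doteq\Gamma'(0)>0$.
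Define
\[
w_0\doteq r,\qquad w_{k+1}\doteq\frac{c_0\chi r}{6n}\,4^{-k}w_k^2 .
\]
Let $i_k=0$ for even $k$ and $i_k=n$ for odd $k$.
We construct problems in stages such that, on the problem of stage $k$, all evaluations by subsystem $i_k$ in the first $kn$ rounds are at distance at least $w_k$ from $x_{i_k}^\star$.
At stage $0$ we take $\varphi_0=\varphi_n=0$.

Given stage $k$ with solution $x^\star$, add the term
\[
\tau\,2^{-k}w_k^3\;\Gamma\big((x_{i_k}-x_{i_k}^\star)/w_k\big),\qquad\tau\in[0,1],
\]
to $\varphi_{i_k}$.
As $w_k\le r$, the sum of all these terms obeys \eqref{eq:small}.
No evaluation detects the new term before round $kn+1$.
The opposite end $i_{k+1}$ is $n$ edges away, so its evaluations in the first $(k+1)n$ rounds do not depend on $\tau$.
Neither does its output if $T<(k+1)n$.
These are at most $Q\doteq2(k+1)n/r$ points.

For $\tau=1$, the value of $\psi$ at the old solution is $c_02^{-k}w_k^2$ if $i_k=0$, and $\chi$ times this number if $i_k=n$.
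Recall that $\psi'\le\frac32$ and $x_n^\star=\chi x_0^\star$.
Hence, as $\tau$ runs through $[0,1]$, the coordinate $x_{i_{k+1}}^\star$ covers a closed interval of length at least
\[
\tfrac23c_0\chi2^{-k}w_k^2\ge2Qw_{k+1}.
\]
This interval cannot be covered by $Q$ open intervals of radius $w_{k+1}$.
So some $\tau$ places $x_{i_{k+1}}^\star$ at distance at least $w_{k+1}$ from all the points above.
This defines stage $k+1$.

\emph{Counting.}
For $k=\lfloor T/n\rfloor$ the output is among these points, and thus $\varepsilon\ge w_{k+1}$.
The quantity
\[
\ln(1/w_k)+k\ln4+\ln\big(24n/(c_0\chi r)\big)
\]
doubles from one stage to the next.
Using $\ln n\le n/\kappa+\ln(1/r)$, we obtain an absolute constant $c_2\ge1$ with
\begin{equation}\label{eq:lb}
\ln(1/\varepsilon)\le c_2\,2^{T/n}\big(n/\kappa+\ln(1/r)\big).
\end{equation}
The choice $n=D$ gives the asymptotic claim.
If $T\ge D$, it also gives $\exp(\mathcal R(D)/D)\le(2c_2+2)^{T/D}$, that is, $\mathcal R(D)\le T\ln(2c_2+2)$.
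If $T<D$, choose $n=T+1$.
Then \eqref{eq:lb} implies $\ln(1/\varepsilon)\le2c_2(T/\kappa+2\ln(1/r))$.
For $\varepsilon\le r^{8c_2}$ this yields $4c_2T\ge\kappa\ln(1/\varepsilon)\ge\mathcal R(D)$.
Hence $c_1=8c_2$ works in both cases.
\end{proof}

\subsection{Discussion}

Apply Theorem~\ref{thm:lower} to a path with $n$ edges.
In the parameter range common to Theorems~\ref{thm:main} and~\ref{thm:lower}, it follows that problems with at most $n$ coupling rows require $\Theta(\mathcal R(n))$ rounds in the worst case, and that Algorithm~\ref{alg} attains this number.
As $\varepsilon\to0$, the algorithm needs at most $(2n+1)\log_2\ln(1/\varepsilon)+O(1)$ rounds, whereas the lower bound has leading factor $n$.

If messages may be long, Theorem~\ref{thm:lower} is tight on \emph{every} connected network.
Indeed, once $2^k\ge D$, one can flood the data of \eqref{eq:block} in $D$ rounds and solve it exactly.
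The proof of Theorem~\ref{thm:main} with $D$ in place of $2n$ then gives $O(\mathcal R(D))$ rounds.
For short messages and $D\ll n_c$, a gap between the two bounds remains.

Table~\ref{tab} compares the guarantees.
The price for dropping global communication is local work: for each of its rows, a subsystem stores $2m_k+1$ numbers and solves the least squares problem \eqref{eq:filter}.

\begin{table}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\caption{Local guarantees for problem \eqref{eq:prob}.}\label{tab}
\begin{tabular}{rlll}
\toprule
& d-IP \cite{ESF} & Theorem~\ref{thm:main} & Theorem~\ref{thm:degen}\\
\midrule
Hessian condition & $H^\star\succ0$ & strong SOSC & SOSC\\
LICQ & needed & needed & not needed\\
strict compl. & needed & not needed & not needed\\
global comm. & scalars & none & none\\
outer rate & superlinear & Q-quadratic & R-order $\nu<2$\\
total rounds & not stated & $O(\mathcal R(n))$ & $O(n\ln\ln\frac1\varepsilon)$\\
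\bottomrule
\end{tabular}
\end{table}

\section{Summary and Outlook}

We have shown that an interior point method can converge superlinearly per communication round on non-convex problems without any global scalar.
Its number of rounds is worst-case optimal up to a constant, and a stabilized variant requires second-order sufficiency only.
The results are local, and we have not tested the method numerically.
In particular, the extra digits in Remark~\ref{rem:round} may restrict the exact phase to moderate $n_c$.
Decentralized globalization and the optimal number of rounds for short messages on networks of small diameter remain open.

\appendix

\subsection{Proof of Lemma~\ref{lem:wave}}\label{app:wave}

We order the unknowns of $K$ as in \eqref{eq:block}.
Suppose $(K_i+\imath B_i^\top B_i)d_i=0$.
Multiplying by $d_i^{\mathsf H}$ and taking the imaginary part gives $B_id_i=0$, and then $K_id_i=0$.
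Padded with zeros, $d_i$ lies in the kernel of $K$, so $d_i=0$.
Thus \eqref{eq:local} is uniquely solvable.

Let $\Phi$ be the affine map $a^t\mapsto a^{t+1}$ in \eqref{eq:wave}.
With $s\doteq Bd+u$ and $\ell\doteq a+\imath s$, equations \eqref{eq:local} and \eqref{eq:wave} become
\begin{subequations}
\begin{align}
\hat Kd+B^\top\ell&=-F,& s&=Bd+u,\label{eq:real}\\
a&=\ell-\imath s,&\Phi(a)&=P(\ell+\imath s).\label{eq:inout}
\end{align}
\end{subequations}
Each $a$ therefore belongs to exactly one solution $(d,\ell,s)$ of \eqref{eq:real}.
The real triple $(d^\circ,E\Delta\lambda^\circ,Bd^\circ+u)$ solves \eqref{eq:real}, and it has $P\ell=\ell$ and $Ps=-s$.
This gives $d(a^\circ)=d^\circ$ and $\Phi(a^\circ)=a^\circ=P\overline{a^\circ}$.

The data in \eqref{eq:real} are real, so the conjugate of a solution is a solution.
If $(d,\ell,s)$ belongs to $a$, its conjugate belongs to $\bar\ell-\imath\bar s=P\overline{\Phi(a)}$.
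Hence $\Phi(P\overline{\Phi(a)})=P\bar a$.
Since $a^0=0=P\overline{a^0}$, definition \eqref{eq:back} gives $\Phi(a^t)=a^{t+1}$ for negative $t$ as well.

Let $U$ be the linear part of $\Phi$.
It is described by \eqref{eq:real} and \eqref{eq:inout} with $F=0$ and $u=0$, which we assume from now on.
Then $\ell^{\mathsf H}s=-d^{\mathsf H}\hat Kd$ is real, and so
\[
\|a\|^2=\|\ell\|^2+\|s\|^2=\|Ua\|^2 .
\]
Thus $U$ is unitary, and \eqref{eq:orbit} follows.

Let $\Pi\doteq(I+P)/2$, which is an orthogonal projector.
We have $(I-U)a=2(I-\Pi)\ell-2\imath\Pi s$, and hence
\[
\|(I-U)a\|^2=4\|(I-\Pi)\ell\|^2+4\|\Pi s\|^2 .
\]
For $\lambda'\doteq E^\top\ell/2$ we have $E\lambda'=\Pi\ell$ and
\[
K\begin{pmatrix}d\\ \lambda'\end{pmatrix}=\begin{pmatrix}-B^\top(I-\Pi)\ell\\E^\top s\end{pmatrix},
\]
where $\|E^\top s\|^2=2\|\Pi s\|^2$.
If $(I-U)a=0$, the right side vanishes.
Then $d$, $\lambda'$, $\ell$, $s$ and $a$ are zero, so $I-U$ is invertible.

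Now let $\|K^{-1}\|\le2\kappa$ and $\|B\|\le1$.
The same identity gives $\|(d,\lambda')\|^2\le2\kappa^2\|(I-U)a\|^2$.
Therefore
\begin{align*}
\|a\|^2&\le\|d\|^2+2\|\lambda'\|^2+\|(I-\Pi)\ell\|^2\\
&\le(4\kappa^2+\tfrac14)\|(I-U)a\|^2 ,
\end{align*}
and $\|(I-U)^{-1}\|\le3\kappa$.
Finally, $K(d,0)=(-B^\top\ell,E^\top s)$ has norm at most $\sqrt2\|a\|$.
This gives $\|d\|\le3\kappa\|a\|$ for the linear part of $d(\cdot)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:degen}}\label{app:degen}

Call a row \emph{active} if $G_j^\star=0$.
The common null space of the active rows of $J^\star$ lies in the critical cone.
By SOSC, Finsler's lemma and continuity, there are $\tau,\underline c>0$ with
\begin{equation}\label{eq:finsler}
\textstyle H+\tau\sum_{j\text{ active}}J_j^\top J_j\succeq\underline c\,I
\end{equation}
near $p^\star$.
The subscript $+$ selects the rows in $\mathcal A_+$.
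Let $\mathcal Y$ be the affine set of all $\tilde y$ that vanish outside $\mathcal A_+$ and satisfy $J^{\star\top}(\tilde y-y^\star)=0$.
For $\tilde y\in\mathcal Y$ near $y^\star$, the point $(x^\star,v^\star,\tilde y)$ is a KKT point.

We show by induction that
\begin{equation}\label{eq:ind}
\|p^k-(x^\star,v^\star,\tilde y^k)\|\le\sigma_k
\end{equation}
for some $\tilde y^k\in\mathcal Y$ in a fixed small neighborhood of $y^\star$.
This holds for $k=0$ with $\tilde y^0=y^\star$.
We drop the index $k$ and write $\tO(\sigma^l)$ for a quantity bounded by $C'\sigma^l\ln^{C'}(1/\sigma)$, with $C'$ independent of $k$ and $\sigma_0$.

After $v$ and $\mu$ have been raised, the error in \eqref{eq:ind} is $\tO(\sigma)$.
Moreover, $v_j=\sigma$ on active inequalities, and $\mu_j=\sigma\ln(1/\sigma)$ outside $\mathcal A_+$.
All other $v_j$ and $\mu_j$ are bounded away from zero.
For small $\bar\sigma$, the entries of $\Omega=\diag(\omega_j)\doteq W+\sigma I$ thus satisfy
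\begin{align*}
&\sigma\le\omega_j\le2\sigma&&\text{on }\mathcal A_+,\\
&\omega_j=\sigma+\ln^{-2}(1/\sigma)&&\text{on the other active rows},\\
&1/\omega_j=\tO(\sigma^2)&&\text{on inactive rows}.
\end{align*}
By \eqref{eq:finsler}, $H+\frac12J^\top\Omega^{-1}J\succeq\underline c\,I$.
Hence the modified Newton matrix is invertible, and so is its version with the extra unknowns.
By Lemmas~\ref{lem:wave} and~\ref{lem:filter}, the computed step is exact.

Put $\xi\doteq x+\Delta x-x^\star$ and $\zeta\doteq y+\Delta y-\tilde y$.
Taylor expansion gives
\begin{equation}\label{eq:err}
H\xi+J^\top\zeta=\tO(\sigma^2),\qquad J\xi-\Omega\zeta=\rho,
\end{equation}
where $\rho=-G^\star+W\tilde y-\tilde\delta-\sigma(y-\tilde y)+O(\sigma^2)$.
On active rows, $\rho_j=\tO(\sigma^2)$.
On inactive rows, $\tilde\delta_j=(v_j+\mu_j)^2$ and $\tilde y_j=0$, so $\rho_j=O(1)$ and $\rho_j/\omega_j=\tO(\sigma^2)$.

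Eliminate $\zeta$ from \eqref{eq:err}, multiply by $\xi^\top$, and use $\omega_j\ge\sigma$.
This yields
\begin{multline*}
\underline c\|\xi\|^2+\tfrac12\|\Omega^{-1/2}J\xi\|^2\\
\le\tO(\sigma^2)\|\xi\|+\tO(\sigma^{3/2})\|\Omega^{-1/2}J\xi\| .
\end{multline*}
Both norms are therefore $\tO(\sigma^{3/2})$.
Consequently $J_+\xi=\tO(\sigma^2)$ and $\zeta_+=\tO(\sigma)$.

Next, eliminate only the entries $\zeta_j=J_j\xi/\omega_j+\tO(\sigma^2)$ with $j\notin\mathcal A_+$.
Since $J-J^\star=O(\sigma)$, we obtain
\begin{equation}\label{eq:second}
\tilde H\xi+J_+^{\star\top}\zeta_+=\tO(\sigma^2),\qquad J_+^\star\xi=\tO(\sigma^2),
\end{equation}
where $\tilde H\doteq H+\sum_{j\notin\mathcal A_+}J_j^\top J_j/\omega_j=\tO(1)$.
Let $\xi'$ be the projection of $\xi$ onto $\ker J_+^\star$.
Then $\xi-\xi'=\tO(\sigma^2)$, and \eqref{eq:finsler} gives
\[
\xi'^\top\tilde H\xi'\ge\underline c\|\xi'\|^2-\tau\|J_+\xi'\|^2\ge\tfrac12\underline c\|\xi'\|^2 .
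\]
Multiplying the first relation in \eqref{eq:second} by $\xi'^\top$ shows that $\xi'=\tO(\sigma^2)$.
It follows that $\xi$, all $\zeta_j$ with $j\notin\mathcal A_+$, and $J_+^{\star\top}\zeta_+$ are $\tO(\sigma^2)$.

Define $\tilde y^{k+1}\in\mathcal Y$ by adding to $\tilde y_+$ the projection of $\zeta_+$ onto $\ker J_+^{\star\top}$.
Then $y+\Delta y-\tilde y^{k+1}=\tO(\sigma^2)$ and $\tilde y^{k+1}-\tilde y^k=\tO(\sigma)$.
The vectors $-h-\nabla h\,\Delta x-v^\star$ and $\delta$ are also $\tO(\sigma^2)$.
After the update \eqref{eq:update}, the left side of \eqref{eq:ind} at index $k+1$ is therefore $\tO(\sigma_k^2)$, which is at most $\sigma_k^\nu=\sigma_{k+1}$ for small $\bar\sigma$.

Finally, $\sum_k\tO(\sigma_k)$ converges and tends to zero with $\sigma_0$.
So the $\tilde y^k$ stay in the fixed neighborhood and converge.
This completes the induction and the proof. \hfill$\blacksquare$

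\begin{thebibliography}{99}
\footnotesize
\bibitem{ESF} A. Engelmann, G. Stomberg, and T. Faulwasser, ``An essentially decentralized interior point method for control,'' arXiv:2107.04664, 2021.
\bibitem{SBDP} M. Pierer von Esch, A. V\"olz, and K. Graichen, ``Enforcing convergence in sensitivity-based distributed programming via transformed primal-dual updates,'' arXiv:2509.15938, 2025.
\bibitem{Ni} R. Ni, H. Wang, S. Na, S. Shin, and M. Anitescu, ``Parallel sequential quadratic programming with overlapping graph decomposition and exact augmented Lagrangian,'' arXiv:2402.17170.
\bibitem{Du} X. Du, J. Wang, K. H. Johansson, and A. I. Rikos, ``Distributed and decentralized optimization algorithms via consensus ALADIN,'' arXiv:2605.20638, 2026.
\bibitem{BiALADIN} A. Engelmann, Y. Jiang, B. Houska, and T. Faulwasser, ``Decomposition of nonconvex optimization via bi-level distributed ALADIN,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, 2020.
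\bibitem{dSQP} G. Stomberg, A. Engelmann, and T. Faulwasser, ``Decentralized non-convex optimization via bi-level SQP and ADMM,'' arXiv:2204.08786, 2022.
\bibitem{Pakazad} S. Khoshfetrat Pakazad, A. Hansson, M. S. Andersen, and I. Nielsen, ``Distributed primal-dual interior-point methods for solving tree-structured coupled convex problems using message-passing,'' \emph{Optim. Methods Softw.}, vol.~32, 2017.
\bibitem{Zhang} J. Zhang, K. You, and T. Ba\c{s}ar, ``Distributed adaptive Newton methods with global superlinear convergence,'' \emph{Automatica}, vol.~138, 2022.
\bibitem{Despres} B. Despr\'es, ``M\'ethodes de d\'ecomposition de domaine pour les probl\`emes de propagation d'ondes en r\'egime harmonique,'' Ph.D. thesis, Universit\'e Paris IX Dauphine, 1991.
\bibitem{Collino} F. Collino, S. Ghanemi, and P. Joly, ``Domain decomposition method for harmonic wave propagation: a general presentation,'' \emph{Comput. Methods Appl. Mech. Engrg.}, vol.~184, 2000.
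\bibitem{Shanks} D. Shanks, ``Non-linear transformations of divergent and slowly convergent sequences,'' \emph{J. Math. and Phys.}, vol.~34, 1955.
\bibitem{Sundaram} S. Sundaram and C. N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \emph{Proc. American Control Conf.}, 2007.
\bibitem{Yang} T. Yang, J. George, J. Qin, X. Yi, and J. Wu, ``Distributed least squares solver for network linear equations,'' \emph{Automatica}, vol.~113, 2020.
\bibitem{Scieur} D. Scieur, A. d'Aspremont, and F. Bach, ``Regularized nonlinear acceleration,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2016.
\bibitem{Harchaoui} Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovsky, ``Adaptive recovery of signals by convex optimization,'' in \emph{Proc. Conf. Learning Theory}, 2015.
\bibitem{QiSun} L. Qi and J. Sun, ``A nonsmooth version of Newton's method,'' \emph{Math. Program.}, vol.~58, 1993.
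\bibitem{Wright} S. J. Wright, ``Superlinear convergence of a stabilized SQP method to a degenerate solution,'' \emph{Comput. Optim. Appl.}, vol.~11, 1998.
\bibitem{Fernandez} D. Fern\'andez and M. Solodov, ``Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems,'' \emph{Math. Program.}, vol.~125, 2010.
\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2015.
\bibitem{ASS} Y. Arjevani, O. Shamir, and R. Shiff, ``Oracle complexity of second-order methods for smooth convex optimization,'' \emph{Math. Program.}, vol.~178, 2019.
\bibitem{Dolph} C. L. Dolph, ``A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level,'' \emph{Proc. IRE}, vol.~34, 1946.
\end{thebibliography}

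\end{document}
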